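\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Kinetic Sampling Without Gradient Lipschitz Continuity\\ in $\widetilde O(d^{3/2})$ Gradient Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
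\maketitle

\begin{abstract}
We study sampling from a log-concave density on $\R^d$ whose potential has a superlinearly growing gradient and a locally Lipschitz Hessian. We give an algorithm that makes $\widetilde O(d^{3/2})$ first-order queries in expectation. It needs no warm start and no given preconditioner. Its cost is polynomial in the growth exponent, and polylogarithmic in the convexity and smoothness constants, the temperature and the accuracy. For convex polynomial potentials of any fixed degree the cost falls to $\widetilde O(d)$, which is optimal up to logarithms. The algorithm learns a metric from polylogarithmically many Hessians of a Moreau--Yosida regularization, and runs an exactly simulated kinetic process in that metric.
\end{abstract}

\section{Introduction}
Given a convex function $u:\R^d\to\R$ and $\beta>0$, the task is to draw a sample from
\[
\mu_\beta(\mathrm dx)\propto e^{-\beta u(x)}\,\mathrm dx .
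\]
A \emph{query} at $x$ returns $u(x)$ and $\nabla u(x)$. We count queries, and real arithmetic between queries is exact.

When $\nabla u$ grows superlinearly, the Euler discretization of a Langevin equation is unstable. Taming restores stability, both for the overdamped equation \cite{TULA,HOLA} and, as Johnston, Lytras and Sabanis \cite{JLS} showed, for the kinetic one; see also \cite{LM}. The resulting bounds are expensive. In \cite{JLS} the bias is of order $\lambda^{1/5}$ in the step size $\lambda$, the constants depend polynomially on those of the potential, and the power of $d$ increases with the growth exponent. Convex optimization has no such cost: cutting-plane methods use $\widetilde O(d)$ queries, and growth enters only through a logarithm \cite{Vaidya}.

This article asks how close sampling can come to that standard. The usual way to remove the dependence on conditioning is to estimate the covariance of the target, which takes at least $d$ samples. We show that polylogarithmically many samples are enough to learn a useful metric, once they are combined with the Moreau--Yosida regularization. That regularization appears in \cite{JLS} only in the analysis, since solving an optimization problem at every step would be too costly. Here it is part of the algorithm, but it is evaluated only polylogarithmically many times.

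\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $|x|_M^2=\ip{x}{Mx}$, $\|\cdot\|_{\op}$ for the operator norm and $\preceq$ for the order on symmetric matrices. Relative entropy is denoted by $\KL$ and the $2$-Wasserstein distance by $W_2$. The letters $c,C$ denote positive absolute constants that may change from line to line. Numbers of steps or samples are rounded up to integers.

\section{Overview of main results}
\subsection{Assumptions}
Throughout, $u\in C^2(\R^d)$ and $x^*$ is its minimizer.

\begin{assumption}[Strong convexity]\label{A1}
There is $m>0$ such that $\nabla^2u\succeq mI$.
\end{assumption}

\begin{assumption}[Polynomial growth]\label{A2}
There are $L>0$ and $l\ge0$ such that $|\nabla u(0)|+\|\nabla^2u(0)\|_{\op}\le L$ and
\[
\|\nabla^2u(x)-\nabla^2u(y)\|_{\op}\le L(1+|x|+|y|)^l|x-y|,\qquad x,y\in\R^d .
\]
\end{assumption}

The next assumption is needed only for the nearly linear bound. It is invariant under affine changes of variables.

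\begin{assumption}[Bounded curvature]\label{A3}
There is $\kappa\ge1$ such that $\ip{y-x}{\nabla^2u(x)(y-x)}\le\kappa t$ whenever $t\ge d/\beta$ and $u(x),u(y)\le u(x^*)+t$.
\end{assumption}

The algorithms are given the constants in these assumptions. For an accuracy $\varepsilon\in(0,1)$ put
\[
\ell=(l+1)\log\frac{10\,d\,(1+L)(1+m^{-1})(\beta+\beta^{-1})}{\varepsilon}.
\]

\subsection{Statement of main results}
\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold. There is an algorithm whose output is within $\varepsilon$ of $\mu_\beta$ in total variation and whose expected number of queries is at most
\[
d^{3/2}\,\ell^{C}.
\]
\end{theorem}

\begin{theorem}\label{main2}
Let Assumptions \ref{A1}--\ref{A3} hold. Then the same accuracy is achieved with at most $\kappa\,d\,\ell^C$ queries in expectation.
\end{theorem}

\begin{corollary}\label{poly}
Let Assumptions \ref{A1} and \ref{A2} hold. If $u$ is a polynomial of degree $p$, then $p^4d\,\ell^C$ queries suffice in expectation. If $\nabla^2v\preceq\nabla^2u\preceq\gamma\nabla^2v$ for some convex polynomial $v$ of degree $p$, then $\gamma p^4d\,\ell^C$ queries suffice. The polynomial $v$ need not be known.
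\end{corollary}

\begin{remark}
Sampling a Gaussian of condition number $\varkappa$ to a small constant accuracy requires $\widetilde\Omega(\min\{\sqrt\varkappa\log d,d\})$ queries \cite{CDLLN}. For $\varkappa=d^2$ one has $\ell=O(\log d)$. Hence Corollary \ref{poly} is optimal up to logarithmic factors among polynomials of any fixed maximal degree.
\end{remark}

\begin{remark}
The same bounds hold in $W_2$. Both algorithms find a point $x_0$ with $\beta(u(x_0)-u(x^*))\le1$, so that $\int|x-x_0|^4\,\mathrm d\mu_\beta\le A:=Cd^2/(\beta m)^2$ by Lemma \ref{tail}. Put $R^2=1+4A/\varepsilon^2$, run the algorithm with accuracy $\varepsilon^2/(16R^2)$, and project the output onto the ball $B(x_0,R)$. The $W_2$ error is at most $\varepsilon$, and $\ell$ changes by a constant factor.
\end{remark}

\subsection{Contributions and comparison with existing literature}
Compared with tamed schemes \cite{TULA,HOLA,JLS,LM}, Theorem \ref{main} removes the growth exponent from the power of $d$, and makes the dependence on $L$, $1/m$ and $1/\varepsilon$ polylogarithmic. Recent accelerated samplers \cite{CCLZ,YGC} assume a globally Lipschitz gradient and depend polynomially on the condition number.

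The closest results are those for general log-concave densities and convex bodies \cite{LV,JLLV,KV,LPST}. They use evaluation or membership queries and put the target in nearly isotropic position. To our knowledge, no bound of $o(d^2)$ first-order queries with polylogarithmic dependence on conditioning has been published, even for quartic potentials.

Our metric is weaker than isotropic position. In it, a sublevel set contains a unit ball and the target has second moment $d$, both up to logarithms. The construction has two new ingredients. The first is an iteration driven by Moreau--Yosida Hessians at random points (Proposition \ref{precond}). The second is a bound on those Hessians when the random point is built from samples of a \emph{regularized} target (Proposition \ref{shift}). The bound is linear in the size of the regularization, although the covariances involved can differ quadratically. This linearity allows the regularization to be removed in logarithmically many rounds.

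Several ideas come from earlier work. The use of Gaussian averages of a norm and of $K$-convexity follows the theory of the $\ell$-position \cite{Pisier}. Stein kernels were derived from a Poincar\'e inequality in \cite{CFP}. Our kinetic process combines motion in the epigraph \cite{Neal,KV} with random bounces \cite{BVD,VBDD} that resample the normal velocity \cite{MDS}. Reflected dynamics from a warm start are analysed in \cite{LPST}. Our entropy estimate adapts the optimal transport argument of Lu \cite{Lu} and its versions for randomized Hamiltonian Monte Carlo \cite{MSWW,MW}.

Two limitations remain. Assumption \ref{A2} involves one more derivative than the assumptions of \cite{JLS}. We need it to compute Hessians by finite differences, so non-smooth targets are not covered. Also, without Assumption \ref{A3} we do not close the gap between $d$ and $d^{3/2}$.

\section{First remarks and preliminary statements}
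Replacing $u$ by $\beta(u-u(x^*))$, we assume from now on that the target is $\pi\propto e^{-u}$ and that $\min u=0$. The algorithms do not depend on the additive constant. After decreasing $\varepsilon$ by a constant factor, we may assume that $\ell$ exceeds any given absolute constant.

We write $A\lesssim B$ for $A\le\ell^CB$, and call a quantity \emph{moderate} if it is at most $\exp(\ell^C)$. We put $\eta=e^{-\ell^2}$. An event has \emph{high probability} if its complement has probability $\lesssim\eta$, which is less than $\varepsilon$.

Let $K=\{u\le d\}$. Let $\|\cdot\|$ be the norm with unit ball $K-K$, and let $\|\cdot\|_*$ be its dual. Assumptions \ref{A1} and \ref{A2} give $e^{-C\ell}|x|\le\|x\|\le e^{C\ell}|x|$. Contracting towards $x^*$ gives
\begin{equation}\label{height}
\|x-x'\|\le1+\frac{u(x)+u(x')}{d},\qquad x,x'\in\R^d .
\end{equation}

\begin{lemma}\label{tail}
If $U:\R^n\to\R$ is convex and $X$ has density proportional to $e^{-U}$, then $\E e^{(U(X)-\min U)/2}\le2^n$.
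\end{lemma}
\begin{proof}
Assume $\min U=U(0)=0$. Then $U(x/2)\le U(x)/2$, so $\int e^{-U/2}\le2^n\int e^{-U}$.
\end{proof}

We use the following known results.
\begin{itemize}
\item[(F1)] \cite{Borell} If $X$ is log-concave and $N$ is a seminorm, then $\PP(N(X)>t\,\E N(X))\le Ce^{-ct}$. In particular $\E N(X)^2\le C(\E N(X))^2$.
\item[(F2)] \cite{Klartag} An isotropic log-concave measure on $\R^d$ has Poincar\'e constant at most $C\log(2d)$.
\item[(F3)] \cite{EL,BK}, with (F1) and (F2). Let $X$ be centred and log-concave in $\R^d$, and let $\zeta$ be a centred Gaussian with the same covariance. For every norm $N$, the numbers $\E N(X)^2$ and $\E N(\zeta)^2$ agree up to a factor $C\log^C(2d)$.
\item[(F4)] \cite[Chapter 2]{Pisier} Let $g$ be a standard Gaussian in $\R^d$, let $P:\R^d\to\R^d$ be square integrable, and let $A=\E[P(g)g^\top]$. For every norm $N$, $\E N(Ag)^2\le C\log^2(2d)\,\E N(P(g))^2$.
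\item[(F5)] \cite{Milman,OV} Let $\nu$ be log-concave. Suppose that every $1$-Lipschitz function deviates from its median by more than $t$ with probability at most $Ae^{-t^2/A}$. Then $W_2^2(\cdot,\nu)\le C_A\KL(\cdot\,|\,\nu)$, with $C_A$ depending only on $A$.
\item[(F6)] \cite{Tropp} The average of $n$ i.i.d.\ $d\times d$ matrices of norm at most $1$ deviates from its mean by more than $t$ in operator norm with probability at most $4de^{-cnt^2}$.
\end{itemize}
We also use that $\E N(\zeta)^2$ is increasing in the covariance of a centred Gaussian $\zeta$.

\section{Preconditioning by Moreau--Yosida regularization}\label{secMY}
For a positive definite matrix $M$ and $g\sim\mathcal N(0,M^{-1})$, put
\[
\omega(M)=(\E\|g\|^2)^{1/2},\qquad \rho(M)=\max_{\theta\in K-K}|\theta|_M .
\]

\begin{lemma}\label{ball}
The set $K$ contains a ball of radius $1/(3\omega(M))$ in the norm $|\cdot|_M$.
\end{lemma}
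\begin{proof}
Take coordinates with $M=I$ and $x^*=0$. Choose measurably $y(g)\in\|g\|K$ with $y(g)-y(-g)=g$. Then $y(g)-g/2$ is even. For a unit vector $\theta$, symmetry gives
\[
\E y(g)+\theta/\sqrt{2\pi}=\E[y(g)\mid\ip{\theta}{g}>0]\in(\E\|g\|)\,K .\qedhere
\]
\end{proof}

\subsection{The regularization and its Hessian}
We use the symmetrized regularization
\[
\varphi_M(z)=\min_{x,x'}\Big\{u(x)+u(x')+\tfrac12|z-(x-x')|_M^2\Big\}.
\]
It is convex, even and non-negative, and $\varphi_M(0)=0$. Let $(x,x')$ be the minimizer and put $p(z)=x-x'$. The optimality conditions read $\nabla\varphi_M(z)=M(z-p(z))=\nabla u(x)=-\nabla u(x')$. Differentiating them gives
\begin{equation}\label{J}
J(z):=\nabla^2\varphi_M(z)=\big(M^{-1}+\nabla^2u(x)^{-1}+\nabla^2u(x')^{-1}\big)^{-1},\qquad 0\preceq J(z)\preceq M .
\end{equation}

\begin{definition}
A random vector $Y$ is an \emph{admissible shift} if $2Y=y-y'$ for random points satisfying $\E(u(y)+u(y'))^2\lesssim d^2$. Given such a shift, let $Z=Y+g$ with $g\sim\mathcal N(0,M^{-1})$ independent of $Y$, and put $B(M)=\E J(Z)$.
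\end{definition}

The shift $Y=0$ is admissible.

\begin{lemma}\label{grad}
For an admissible shift and every $M$,
\[
\E\varphi_M(Z)^2\lesssim d^2,\qquad \E\|p(Z)\|^2\lesssim1,\qquad \E\|\nabla\varphi_M(Z)\|_*^2\lesssim d^2 .
\]
\end{lemma}
\begin{proof}
We have $\varphi_M(Z)\le\varphi_M(2Z)\le u(y)+u(y')+2|g|_M^2$, which gives the first bound. The second follows from \eqref{height}. For $\theta\in K-K$, convexity gives
\[
\ip{\nabla\varphi_M(Z)}{\theta}\le2\varphi_M(Z+\theta/2)\le\varphi_M(2Z)+\varphi_M(\theta)\le\varphi_M(2Z)+2d .\qedhere
\]
\end{proof}

The \emph{preconditioner with shift $Y$} starts from $M_0=I$ and performs $n=\ell^2$ steps
\begin{equation}\label{update}
M_{i+1}=\tfrac12M_i+4\widehat B_i .
\end{equation}
Here $\widehat B_i$ is the average of $\ell^3$ independent copies of $J(Z)$, formed with $M=M_i$. Each copy is computed as a symmetric matrix, with error at most $4^{-n}/32$ in operator norm. The output is $M_n$.

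\begin{proposition}\label{precond}
Let $Y$ be admissible. The preconditioner uses $\lesssim d$ queries and $\lesssim1$ copies of $Y$. With high probability $M_i\preceq5^nI$ for all $i$, and
\begin{equation}\label{output}
\omega(M_n)\lesssim1,\qquad\rho(M_n)\lesssim d,\qquad M_n\preceq(\tfrac34)^nI+4\sum_{i<n}(\tfrac34)^{n-1-i}B(M_i).
\end{equation}
\end{proposition}
\begin{proof}
Suppose inductively that $M=M_i$ satisfies $4^{-i}I\preceq M\preceq5^iI$, and write $B=B(M)$.

By Lemma \ref{grad}, $\varphi_M(Z)$ is moderate with high probability. The problem defining $\varphi_M(Z)$ then has moderate radius, local Lipschitz constant and inverse convexity constant. The cutting-plane method \cite{Vaidya} in dimension $2d$ therefore finds $(x,x')$ to any inverse-moderate accuracy with $\lesssim d$ queries. By Assumption \ref{A2}, a further $2d+2$ queries give both Hessians in \eqref{J} to the required accuracy.

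By \eqref{J} and (F6), with high probability $-M/16\preceq\widehat B_i-B\preceq M/16$. Hence
\begin{equation}\label{sandwich}
\tfrac14M+4B\preceq M_{i+1}\preceq\tfrac34M+4B .
\end{equation}
This continues the induction and proves the last claim in \eqref{output}.

Now take coordinates with $M=I$. Gaussian integration by parts gives $\E[p(Y+g)g^\top]=I-B$. Applying (F4) to $P(g)=\E[p(Y+g)\mid g]$ and using Lemma \ref{grad}, we obtain $\E\|(I-B)g\|^2\lesssim1$.

Let $g'\sim\mathcal N(0,M_{i+1}^{-1})$ and write $g'=(I-B)g'+Bg'$. By \eqref{sandwich}, the first term has covariance at most $4(I-B)^2$. The second has covariance at most $B(\frac14I+4B)^{-1}B\preceq\frac14I$. Therefore
\[
\omega(M_{i+1})\le\tfrac12\omega(M_i)+\ell^C .
\]
For $\theta\in K-K$, integration by parts and Lemma \ref{grad} also give
\[
\ip{\theta}{B\theta}=\E[\ip{\nabla\varphi_M(Z)}{\theta}\ip{g}{\theta}]\lesssim d\,|\theta|_M .
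\]
With \eqref{sandwich} and Young's inequality this yields $\rho(M_{i+1})^2\le\frac78\rho(M_i)^2+\ell^Cd^2$. Since $\omega(I)$ and $\rho(I)$ are at most $e^{C\ell}$, the first two claims follow after $n$ steps.
\end{proof}

\subsection{Finding the right shift}
With $Y=0$ we only learn that $\tr(M_n\Cov(\pi))\lesssim d^2$, while we need order $d$. The difficulty is that $\varphi_M$ may bend sharply near the origin in a direction along which $\pi$ is very wide. A shift that is spread out in that direction averages the bend away.

Let $q$ be a non-negative quadratic form in $x-\bar x$, and put
\[
\mu\propto e^{-u-q},\qquad F=\int q\,\mathrm d\pi,\qquad \Gamma=\E(X-X')(X-X')^\top,
\]
where $X\sim\pi$ and $X'\sim\mu$ are independent.

\begin{lemma}\label{cov}
$\Gamma\preceq C(1+F)^2\Cov(\mu)$.
\end{lemma}
\begin{proof}
We have $\KL(\pi|\mu)=F+\log\int e^{-q}\,\mathrm d\pi\le F$. Let $a$ be an affine function with mean $0$ and variance $1$ under $\mu$. By (F1), $\int e^{c|a|}\,\mathrm d\mu\le2$. The variational formula for entropy gives $\int|a|\,\mathrm d\pi\le C(1+F)$. By (F1) again, $\E(a(X)-a(X'))^2=1+\int a^2\,\mathrm d\pi\le C(1+F)^2$.
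\end{proof}

Let $k=\ell^3$, let $r$ be the least even integer above $\ell^{10}$, and let $X_1,\dots,X_{kr}$ be independent samples from $\mu$. Define
\begin{equation}\label{Y}
Y=\frac1{kr}\sum_{i=1}^{kr}(-1)^iX_i .
\end{equation}

\begin{proposition}\label{shift}
Suppose that $u(\bar x)\le d\ell^4$ and $F\le e^{\ell^2}$. Then the shift \eqref{Y} is admissible, and for every $0\prec M\preceq5^nI$,
\[
\tr\big(B(M)\Gamma\big)\lesssim d\,(1+F).
\]
The implied constants do not depend on $q$.
\end{proposition}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\section{A kinetic scheme on the epigraph}\label{secK}
In this section we sample from $\nu\propto e^{-f}$. We assume that $f\in C^2(\R^d)$, that $f-|x|^2/2$ is convex and non-negative, and that
\begin{equation}\label{crude}
|\nabla f(x)|+\|\nabla^2f(x)\|_{\op}\le e^{\ell^4}(1+|x|)^{l+2}.
\end{equation}
Let $C_1$ be a large absolute constant. The parameters $H,G,k_0$ satisfy
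\begin{equation}\label{params}
H\ge\max\{d\ell^6,\ \min f\},\qquad C_1H\le G\le e^{\ell^2},\qquad 1\le k_0\le H .
\end{equation}
We are given an initial point whose law is at most $e^{k_0}\nu$. We also assume one of the following:
\begin{itemize}
\item[(a)] $f\le H$ on some ball of radius $H/G$;
\item[(b)] $\Delta f\le G^2/k_0$ on $\{f\le C_1H\}$.
\end{itemize}

\begin{theorem}\label{kinetic}
Under these conditions one can sample within $3\eta$ of $\nu$ in total variation, with $\lesssim G$ queries in expectation and $\lesssim G/\eta$ queries in the worst case.
\end{theorem}

Put $\Theta=e^{\ell^3}$. For $z=(x,s)\in\R^{d+1}$ define
\[
y(z)=f(x)-Gs,\qquad \Psi=e^{\Theta y},\qquad V=Gs+\Psi,\qquad \mathbf n=\nabla y/|\nabla y| .
\]
The functions $y,\Psi,V$ are convex, and $|\nabla y|\ge G$. Let $\tilde\nu\propto e^{-V}$ and $\Pi=\tilde\nu\otimes\mathcal N(0,I)$. Since $V=f-y+e^{\Theta y}$, the variables $x$ and $y$ are independent under $\tilde\nu$, and $x$ has law $\nu$.

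\begin{definition}
Between jumps, the process $(z_t,v_t)$ follows the parabolic \emph{flight} $\dot z=v$, $\dot v=-Ge_{d+1}$. It jumps at rate $\ip{\nabla\Psi(z)}{v}_+$. At a jump, the component $\ip{\mathbf n}{v}$ is replaced by $-R$, where $R$ is independent with density $Re^{-R^2/2}$ on $(0,\infty)$.

A \emph{cycle} draws a fresh $v\sim\mathcal N(0,I)$ and runs the process for an independent time with density $\chi(t)=\frac2T\sin^2(\pi t/T)$ on $[0,T]$. Here $T$ is a large absolute constant.
\end{definition}

The algorithm chooses the initial $s$ so that $y$ is uniform on $[-2,-1]$, performs $\ell^3$ cycles, and returns $x$. The lemmas below are proved in Appendix \ref{appB}.

\subsection{Moment bounds}
Let $\cE=V(z)+|v|^2/2$ be the energy.

\begin{lemma}\label{moments}
The process does not explode and preserves $\Pi$. At each time $t\in[0,T]$ of each cycle its law is at most $e^{k_0+3}\Pi$, and
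\[
\E e^{\cE/2}\le e^{CH},\qquad \PP(\cE>C_1H)\le e^{-H}.
\]
\end{lemma}

\begin{lemma}\label{jumps}
In each cycle, the number $N$ of jumps in $[0,T]$ satisfies $\E N\le CG$.
\end{lemma}

Resampling the normal velocity is what makes Lemma \ref{jumps} hold far from equilibrium. Each jump transfers momentum of order at least one on average, and the total transfer can be bounded.

\subsection{Convergence and cost}
\begin{lemma}\label{entropy}
Let $D_0$ and $D_1$ be the relative entropies of the law of $z$ with respect to $\tilde\nu$ before and after a cycle. Then $D_1\le\frac34D_0+\eta^3$.
\end{lemma}

\begin{lemma}\label{simulate}
The $\ell^3$ cycles can be simulated exactly. There are $N_0\lesssim G$ and an event of probability at least $1-\eta$ such that the expected number of queries, restricted to that event, is at most $N_0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{kinetic}]
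The initial entropy is at most $k_0+3$. By Lemma \ref{entropy} the final entropy is at most $5\eta^3$, so the total variation error is at most $\eta$. Stop the simulation after $N_0/\eta$ queries. By Lemma \ref{simulate} this happens with probability at most $2\eta$, and the expected cost is then at most $2N_0$.
\end{proof}

\section{Sampling from the target measure}
For a matrix $M$, a centre $\bar x$ and a scale $\sigma\ge1$, put
\begin{equation}\label{reg}
q(x)=\frac{|x-\bar x|_M^2}{2\sigma^2},\qquad\mu\propto e^{-u-q},\qquad f(w)=u(\bar x+\sigma M^{-1/2}w)+\tfrac12|w|^2 .
\end{equation}
Sampling from $\mu$ is equivalent to sampling from $\nu\propto e^{-f}$.

Below we always have $\omega(M)\lesssim1$, $u(\bar x)\le d\ell^4$ and $\sigma\le e^{C\ell}$. Then $\|M^{-1/2}\|_{\op}\le e^{C\ell}$, and \eqref{crude} holds. Moreover $f\le u(\bar x)+1$ on a ball about $0$ of known inverse-moderate radius. Since $\int e^{-f}\le(2\pi)^{d/2}$, the uniform law on that ball is at most $e^{k_0}\nu$ with $k_0\lesssim d$. We call this law the \emph{cold start}.

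\begin{lemma}\label{regsample}
If $\omega(M)\lesssim1$, $\rho(M)\lesssim d$, $u(\bar x)\le d\ell^4$ and $d\le\sigma^2\lesssim d$, then Theorem \ref{kinetic} applies to \eqref{reg} from the cold start with $G\lesssim d^{3/2}$.
\end{lemma}
\begin{proof}
By \eqref{height}, $|x-\bar x|_M\lesssim d$ on $K$, so $u+q\lesssim d$ on $K$. By Lemma \ref{ball}, $f\lesssim d$ on a ball of radius $1/(3\omega(M)\sigma)$. Thus \eqref{params} and condition (a) hold for some $H\lesssim d$ and $G\lesssim H\sigma$.
\end{proof}

\begin{lemma}\label{reject}
Suppose $\int q\,\mathrm d\pi\le\ell^{-6}$. Draw $X\sim\mu$ and accept it with probability $\min\{1,e^{q(X)-1}\}$. The acceptance probability is at least $1/e$, and the accepted point is within $\eta$ of $\pi$ in total variation.
\end{lemma}
\begin{proof}
The accepted law is proportional to $\min\{1,e^{1-q}\}\,\pi$. Its distance from $\pi$ is at most $\pi(q>1)$, which is at most $Ce^{-c\ell^3}$ by (F1).
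\end{proof}

\subsection{General potentials}
Fix $\sigma^2=d\ell^{C_2}$, where $C_2$ is an absolute constant chosen below. The algorithm is as follows.
\begin{enumerate}
\item Find $x_0$ with $u(x_0)\le1$ by the cutting-plane method. Let $M^{(0)}$ be the output of the preconditioner with $Y=0$.
\item For $j=0,\dots,\lceil\ell\rceil-1$, define $q_j,\mu_j$ by \eqref{reg} with $M=M^{(j)}$ and $\bar x=x_j$. Let $M^{(j+1)}$ be the output of the preconditioner with the shift \eqref{Y} built from $\mu_j$. Let $x_{j+1}$ be a further independent sample from $\mu_j$.
\item Apply Lemma \ref{reject} to $\mu_{\lceil\ell\rceil}$, making at most $\ell^3$ attempts.
\end{enumerate}
Every sample is produced by a separate run of the kinetic scheme from the cold start.

\begin{proof}[Proof of Theorem \ref{main}]
Suppose first that all samples are exact. Each statement below holds with high probability.

By Lemma \ref{tail} applied to $u+q_j$, we have $u(x_{j+1})\le u(x_j)+C(d+\ell^2)$. Hence $u(x_j)\le d\ell^4$ for all $j$.

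Put $F_j=\int q_j\,\mathrm d\pi$. By \eqref{output}, \eqref{height} and Lemma \ref{tail}, $F_0\lesssim d$. Suppose that $F_j\le e^{\ell^2}$, and let $\Gamma_j$ be the matrix $\Gamma$ associated with $\mu_j$. Then $\tr\Gamma_j\le e^{C\ell}$. Propositions \ref{precond} and \ref{shift} give
\[
\omega(M^{(j+1)})\lesssim1,\qquad \rho(M^{(j+1)})\lesssim d,\qquad \tr(M^{(j+1)}\Gamma_j)\lesssim d(1+F_j).
\]
Write $b_\pi$ for the mean of $\pi$. Then
\[
2\sigma^2F_{j+1}=\tr(M^{(j+1)}\Cov(\pi))+|x_{j+1}-b_\pi|^2_{M^{(j+1)}} .
\]
The mean of this expression over $x_{j+1}$ is $\tr(M^{(j+1)}\Gamma_j)$. By (F1), it exceeds its mean by a factor of at most $C\ell^4$. Therefore
\[
F_{j+1}\le\frac{\ell^Cd}{\sigma^2}\,(1+F_j),
\]
where $C$ does not depend on $C_2$. Choose $C_2=C+7$. Then $F_{j+1}\le\ell^{-7}(1+F_j)$. This maintains the bound $F_j\le e^{\ell^2}$ and gives $F_{\lceil\ell\rceil}\le\ell^{-6}$. By Lemma \ref{reject}, the output has error $\lesssim\eta$.

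The algorithm uses $\lesssim1$ samples in total, and $\lesssim d$ other queries. By Lemma \ref{regsample} and Theorem \ref{kinetic}, each sample costs $\lesssim d^{3/2}$ queries in expectation, and can be coupled to an exact one with failure probability at most $3\eta$. The total failure probability is therefore $\lesssim\eta$.

Finally, impose the worst-case query bounds on all subroutines. No run then costs more than $\ell^Cd^{3/2}/\eta$ queries, so failed runs add $\lesssim d^{3/2}$ to the expected cost.
\end{proof}

\subsection{Potentials of bounded curvature}
\begin{proof}[Proof of Theorem \ref{main2}]
By Theorem \ref{main} we may assume $\kappa\le\sqrt d$. Assumption \ref{A3} and the triangle inequality give
\begin{equation}\label{curv}
\ip{\theta}{\nabla^2u(x)\theta}\le4\kappa\max\{d,u(x)\}\,\|\theta\|^2,\qquad x,\theta\in\R^d .
\end{equation}
Perform only Step 1, and put $M=M^{(0)}$. In \eqref{J} we have $J(z)\preceq\nabla^2u(x)$ and $u(x)\le\varphi_{M_i}(z)$. By \eqref{curv} and Lemma \ref{grad}, $\ip{\theta}{B(M_i)\theta}\lesssim\kappa d\|\theta\|^2$ for every iterate $M_i$. Thus \eqref{output} gives $\rho(M)^2\lesssim\kappa d$. For a known number $R^2$ with $d\le R^2\lesssim\kappa d$, we obtain
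\[
\int|x-x_0|_M^2\,\mathrm d\pi\le R^2,\qquad \tr(M^{-1}\nabla^2u(x))\le4\kappa\max\{d,u(x)\}\,\omega(M)^2 .
\]

Define $q_i,\mu_i,f_i$ by \eqref{reg} with $\bar x=x_0$ and $\sigma=2^i$. Let $i$ run from $0$ to the first index with $R^2/4^i\le\ell^{-6}$. We sample $\mu_0$ from the cold start, and each later $\mu_i$ starting from the sample of $\mu_{i-1}$.

Put $Z_i=\int e^{-q_i}\,\mathrm d\pi$. Jensen's inequality and Lemma \ref{tail} give
\[
\frac{\mathrm d\mu_{i-1}}{\mathrm d\mu_i}\le\frac{Z_i}{Z_{i-1}}\le\exp\Big(\min\Big\{\int q_{i-1}\,\mathrm d\pi,\ 3\int q_i\,\mathrm d\mu_i\Big\}\Big)\le\exp\big(\min\{2R^2/4^i,\ Cd\}\big).
\]
Hence at every stage, including the first, we can take $k_0\le H\lesssim d$ and $k_0\lesssim R^2/4^i$. On $\{f_i\le C_1H\}$ we have $\Delta f_i\lesssim4^i\kappa d$, so $k_0\Delta f_i\lesssim(\kappa d)^2$. Condition (b) therefore holds with $G\lesssim\kappa d$.

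There are $\lesssim1$ stages, and the last measure satisfies the hypothesis of Lemma \ref{reject}. We repeat the sequence of stages independently for each attempt. Errors and failed runs are handled as in the proof of Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{poly}]
Subtract from $v$ its tangent plane at $x^*$. Then $0\le v\le u-u(x^*)$. If $u(x),u(y)\le u(x^*)+t$, the polynomial $P(s)=v(x+s(y-x))$ takes values in $[0,t]$ on $[0,1]$. Two applications of Markov's inequality for polynomials give $|P'|\le p^2t$ and $|P''|\le2p^4t$ there. So Assumption \ref{A3} holds with $\kappa=2\gamma p^4$. The first claim is the case $v=u$.
\end{proof}

\appendix
\section{Proofs of Section \ref{secMY}}\label{appA}
\begin{proof}[Proof of Proposition \ref{shift}]
The vector $2Y$ is the difference of two averages of samples from $\mu$. Admissibility follows from the convexity of $u$ and from Lemma \ref{tail} applied to $u+q$. The rest of the proof constructs an approximate integration by parts formula for $Y$.

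\emph{Step 1: a bounded Stein kernel.} Let $\Sigma=\Cov(\mu)$ and $\xi_i=\Sigma^{-1/2}(X_i-\E X_i)$. Let $P_s$ be the overdamped Langevin semigroup of the law of $\xi_1$, with generator $\mathcal L$. Put $t=\ell^4$ and
\[
\psi=\int_0^tP_s\,\mathrm{id}\;\mathrm ds,\qquad \tau=D\psi,\qquad e=P_t\,\mathrm{id}.
\]
By log-concavity and synchronous coupling, $P_s$ does not increase Lipschitz constants. Hence $\|\tau\|_{\op}\le t$. By (F2), $\E|e(\xi_1)|^2\le e^{-c\ell^3}$. Since $-\mathcal L\psi=\mathrm{id}-e$, every Lipschitz function $h$ satisfies
\begin{equation}\label{stein}
\E[(\xi_1-e(\xi_1))h(\xi_1)]=\E[\tau(\xi_1)\nabla h(\xi_1)].
\end{equation}
Taking $h$ linear shows that $\|\E\tau(\xi_1)-I\|_{\op}\le e^{-c\ell^3}$.

\emph{Step 2: removing the kernel.} Split the indices into $k$ consecutive blocks of size $r$. With sums taken over block $b$, put
\[
S_b=\frac1{\sqrt r}\sum(-1)^i\xi_i,\qquad e_b=\frac1{\sqrt r}\sum(-1)^ie(\xi_i),\qquad \tau_b=\frac1r\sum\tau(\xi_i).
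\]
Each $S_b$ is isotropic and log-concave, and $\E|e_b|^2\le e^{-c\ell^3}$. By (F6),
\[
\E\|I-\tau_b\|_{\op}^2\le Ct^2\log(2d)/r+e^{-c\ell^3}\le\tfrac14 .
\]
Define $Q_1=I$ and $Q_{b+1}=Q_b(I-\tau_b)$. Then $Q_b$ is independent of block $b$, and $\E\|Q_b\|_{\op}^2\le4^{1-b}$.

Let $S=\sum_bS_b$. Applying \eqref{stein} to each variable of block $b$, with all other variables fixed, gives
\[
\E[(Q_b-Q_{b+1})\nabla h(S)]=\E[Q_b\tau_b\nabla h(S)]=\E[h(S)\,Q_b(S_b-e_b)].
\]
Summing over $b$ yields
\begin{equation}\label{ibp}
\E\nabla h(S)=\sum_{b=1}^k\E[h(S)\,Q_b(S_b-e_b)]+\E[Q_{k+1}\nabla h(S)].
\end{equation}

\emph{Step 3: the trace.} We have $Y=AS$ with $A=\Sigma^{1/2}/(k\sqrt r)$. Apply \eqref{ibp} to each coordinate of $\nabla\varphi_M(AS+g)$, with $g$ fixed, and then average over $g$. This gives
\begin{equation}\label{trace}
\tr(B(M)\Gamma)=\sum_{b=1}^k\E\ip{\nabla\varphi_M(Z)}{\Gamma A^{-1}Q_b(S_b-e_b)}+\E\tr\big(\Gamma A^{-1}Q_{k+1}AJ(Z)\big).
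\end{equation}
The operator norms of $\Gamma$, $A$, $A^{-1}$ and $J(Z)$ are at most $e^{C\ell^2}$. For $A^{-1}$ this follows from Lemma \ref{cov} and the Cram\'er--Rao bound $\Gamma\succeq\Cov(\pi)\succeq(\int\nabla^2u\,\mathrm d\pi)^{-1}$. By Lemma \ref{grad}, the last term of \eqref{trace} and the terms containing $e_b$ therefore add up to at most $e^{C\ell^2-c\ell^3}\le1$.

It remains to bound $\Gamma A^{-1}Q_bS_b$ in the norm $\|\cdot\|$. Given $Q_b$, this vector is centred and log-concave. By Lemma \ref{cov}, its covariance is at most
\[
\|Q_b\|_{\op}^2\,k^2r\,\Gamma\Sigma^{-1}\Gamma\preceq C\|Q_b\|_{\op}^2\,k^2r\,(1+F)^2\,\Gamma .
\]
Let $\zeta\sim\mathcal N(0,\Gamma)$. We have $\Gamma=\Cov(X-X')+\delta\delta^\top$ with $\delta=\E(X-X')$. So (F3), \eqref{height} and Lemma \ref{tail} give $\E\|\zeta\|^2\lesssim\E\|X-X'\|^2\lesssim1$. Using (F3) in the other direction, we obtain
\[
\E\|\Gamma A^{-1}Q_bS_b\|^2\lesssim4^{-b}(1+F)^2 .
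\]
By Cauchy--Schwarz and Lemma \ref{grad}, the $b$th remaining term of \eqref{trace} is $\lesssim2^{-b}d(1+F)$. Summing over $b$ completes the proof.
\end{proof}

\section{Proofs of Section \ref{secK}}\label{appB}
Since $\Psi-y\ge(\Psi+|y|)/2$ and $f\ge|x|^2/2$, we have
\begin{equation}\label{energy}
f+\tfrac12(\Psi+|y|+|v|^2)\le\cE,\qquad |x|^2\le2\cE,\qquad s\le\cE/G,\qquad|s|\le2\cE/G .
\end{equation}

\begin{proof}[Proof of Lemma \ref{moments}]
Start from $\Pi$ and fix finitely many jump times in $[0,t]$. Parametrize a path by its initial state and the variables $R_i$. Let $a_i>0$ be the incoming normal speeds. The weight of the path is proportional to
\[
e^{-\cE_0}\exp\Big(-\int_0^t(\dot\Psi)_+\Big)\prod_i|\nabla\Psi(z_{t_i})|\,a_iR_ie^{-R_i^2/2}.
\]
Reversing time and velocities preserves Lebesgue measure in the parameters. It exchanges $a_i$ with $R_i$, and $(\dot\Psi)_+$ with $(\dot\Psi)_-$. The weight is unchanged, because $\cE_t-\cE_0=\int_0^t\dot\Psi+\sum_i(R_i^2-a_i^2)/2$.

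Hence the law at time $t$, restricted to non-explosion, is at most $\Pi$. The jump rate is $\Pi$-integrable, so the expected number of jumps is finite. There is thus no explosion, and $\Pi$ is invariant.

Under $\tilde\nu$, the density of $y$ is at least $e^{-3}$ on $[-2,-1]$. The initial law is therefore at most $e^{k_0+3}\Pi$, and invariance preserves this bound. Since $\cE$ is convex and $\min\cE\le H+1$, Lemma \ref{tail} gives $\E e^{\cE/2}\le e^{CH}$. The tail bound follows when $C_1$ is large.
\end{proof}

Let $\mathcal A$ be the generator, and put $a=\ip{\mathbf n}{v}_+\big(\ip{\mathbf n}{v}+\sqrt{\pi/2}\big)\ge0$. For a $C^1$ vector field $U$,
\begin{equation}\label{gen}
\mathcal A\ip{U(z)}{v}=\ip{v}{DU\,v}-G\,U_{d+1}-a\ip{\nabla\Psi}{U}.
\end{equation}
By Lemma \ref{moments}, Dynkin's formula applies whenever $U$ and $DU$ grow polynomially. Note that the jump rate is at most $a|\nabla\Psi|$.

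\begin{proof}[Proof of Lemma \ref{jumps}]
\emph{Case (a).} Let $r_0=H/G$, suppose $f\le H$ on $B(x_c,r_0)$, and put $z_c=(x_c,2r_0)$. Then $|z_c|^2\le CH$, and $y\le0$ on $B(z_c,r_0)$. Comparing $z$ with $z_c+r_0\mathbf n(z)$, convexity gives
\[
\ip{\mathbf n(z)}{z-z_c}\ge r_0+\frac{y(z)}{|\nabla y(z)|}\ge\frac{r_0}2\qquad\text{if }y(z)\ge-H/2 .
\]
Where $y<-H/2$ we have $|\nabla\Psi|\le\Theta e^{-\Theta H/2}|\nabla y|$. By \eqref{crude} and Lemma \ref{moments}, that region contributes at most $1$ both to $\E N$ and to the integrated jump term of \eqref{gen} for $U=z-z_c$. Dynkin's formula for this $U$, together with \eqref{energy}, gives
\[
\frac{r_0}2(\E N-1)\le1+\E\int_0^T\big(|v_t|^2+G|s_t-2r_0|\big)\mathrm dt+2\sup_{t\le T}\E\big[|z_t-z_c||v_t|\big]\le CH .
\]
Hence $\E N\le CG$.

\emph{Case (b).} Take $U=\nabla y$. Then \eqref{gen} equals $\ip{v}{\nabla^2y\,v}+G^2-a|\nabla\Psi||\nabla y|$. Since $|\nabla y|\ge G$,
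\[
G\,\E N\le TG^2+\int_0^T\E\ip{v_t}{\nabla^2y\,v_t}\,\mathrm dt+2\sup_{t\le T}\E\big[|\nabla y||v_t|\big].
\]
By \eqref{crude}, Lemma \ref{moments} and $H\ge\ell^6$, the event $\{f>C_1H\}$ contributes at most $1$ to each expectation on the right.

On $\{f\le C_1H\}$, the matrix $\nabla^2y\succeq0$ has trace at most $G^2/k_0$. For $A\succeq0$ with $\tr A\le1$, a standard Gaussian satisfies $\E e^{\ip{v}{Av}/4}\le\sqrt2$. The law of the process has entropy at most $k_0+3$ with respect to $\Pi$. The variational formula therefore gives $\E\ip{v_t}{\nabla^2y\,v_t}\le CG^2$.

On the same set, a gradient step of size $G^{-2}$ stays in the set, and $f\ge0$ then gives $|\nabla f|^2\le2G^2f$. Thus $\E[|\nabla y||v_t|]\le CGH\le CG^2$. Again $\E N\le CG$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{entropy}]
Let $\varrho_t$ be the law of $(z_t,v_t)$ in the cycle. Put $\bar\varrho=\int\chi(t)\varrho_t\,\mathrm dt$, and let $\bar\mu$ be its $z$-marginal. We write $\bar\E$ for expectation under $\bar\varrho$. Then $D_1=\KL(\bar\mu|\tilde\nu)$. By invariance and convexity, $\KL(\varrho_t|\Pi)\le D_0$ and $\KL(\bar\varrho|\Pi)\le D_0$. In particular, under $\bar\varrho$ the mean conditional entropy of $v$ given $z$, relative to the Gaussian, is at most $D_0-D_1$.

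\emph{Step 1: a compact target.} Let $\Omega=\{s\le1,\ y\le-\Theta^{-1/2}\}$. This set is compact and convex. On it, $0\le s\le1$, $|z|^2\le3G$ and $\Psi\le e^{-\sqrt\Theta}$.

During a flight $\ddot y\ge G^2\ge1$, so each flight spends time at most $C\Theta^{-1/4}$ in $\{|y|\le\Theta^{-1/2}\}$. If $y>\Theta^{-1/2}$ or $s>1$, then $\cE>C_1H$. By Lemmas \ref{moments} and \ref{jumps},
\[
\bar\mu(\Omega^c)\le CG\Theta^{-1/4}+e^{-H}\le\alpha:=e^{-\ell^3/5}.
\]
Also $\tilde\nu(\Omega^c)\le\alpha$, because $y$ has a bounded density under $\tilde\nu$. Note that $G^C\sqrt\alpha\le\eta^4$.

Let $\nu'=\tilde\nu(\cdot\mid\Omega)$. This measure is log-concave, its $s$-coordinate lies in $[0,1]$, and its $x$-marginal is at most $2\nu$. Since $\nu$ is $1$-strongly log-concave, $\nu'$ satisfies the hypothesis of (F5) with an absolute constant. The chain rule gives $\bar\mu(\Omega)\KL(\bar\mu(\cdot\mid\Omega)\,|\,\nu')\le D_1$. Couple the mass outside $\Omega$ arbitrarily, and bound its cost by Cauchy--Schwarz and \eqref{energy}. We obtain
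\begin{equation}\label{T2}
W_2^2(\bar\mu,\nu')\le CD_1+\eta^4 .
\end{equation}

\emph{Step 2: testing with the optimal map.} Let $\Phi$ be the Brenier map from $\bar\mu$ to $\nu'$. It is the gradient of a Lipschitz convex function on $\R^{d+1}$. Let $A(z)\succeq0$ be the absolutely continuous part of its derivative, and put $U(z)=z-\Phi(z)$.

Mollifications of $\Phi$ are uniformly bounded, and each has a bounded positive semidefinite derivative. They converge to $\Phi$, and their derivatives to $A$, almost everywhere. Apply Dynkin's formula to the mollified fields and integrate against $\chi$, which vanishes at $0$ and $T$. Use Fatou's lemma for the derivative term and dominated convergence for the others. This gives
\begin{equation}\label{tested}
-\int_0^T\chi'(t)\,\E\ip{U(z_t)}{v_t}\,\mathrm dt\le\bar\E\big[\ip{v}{(I-A)v}-GU_{d+1}-a\ip{\nabla\Psi}{U}\big].
\end{equation}
We have $\E|\E[v_t\mid z_t]|^2\le2D_0$ and $\int\chi'^2/\chi\le C/T^2$. By Cauchy--Schwarz, the left side of \eqref{tested} is at least $-(C/T)\sqrt{D_0}\,W_2(\bar\mu,\nu')$.

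\emph{Step 3: the right side.} The Monge--Amp\`ere equation $\bar\mu(z)=\nu'(\Phi(z))\det A(z)$ holds for the densities $\bar\mu$-almost everywhere \cite[Theorem 4.8]{Villani}. Hence $A\succ0$ almost surely, and
\[
\bar\E\log\det A=D_1-G\,\bar\E U_{d+1}+\bar\E[\Psi(\Phi(z))-\Psi(z)]+\log\tilde\nu(\Omega).
\]
A standard Gaussian satisfies $\E e^{\ip{v}{(I-A)v}/2}=(\det A)^{-1/2}$. The variational formula, applied conditionally on $z$, gives
\[
\bar\E\ip{v}{(I-A)v}\le2(D_0-D_1)-\bar\E\log\det A .
\]
Since $\Psi$ is convex and non-negative, $-a\ip{\nabla\Psi}{U}\le a\Psi(\Phi(z))\le ae^{-\sqrt\Theta}$. The terms containing $G$ cancel, so the right side of \eqref{tested} is at most
\[
2D_0-3D_1+\bar\E\Psi+e^{-\sqrt\Theta}\,\bar\E a-\log\tilde\nu(\Omega).
\]
By Step 1 and \eqref{energy}, $\bar\E\Psi\le e^{-\sqrt\Theta}+CH\sqrt\alpha$ and $\bar\E a\le CH$. The last three terms are therefore at most $C\eta^4$.

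Combining this with \eqref{T2} and $D_1\le D_0$ yields $3D_1\le(2+C/T)D_0+C\eta^4$. The lemma follows when $T$ is large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{simulate}]
Extend the current flight to all times $t\ge0$, and write $\Psi(t)$ for the value of $\Psi$ along it. This function is convex, the jump rate is $\Psi'(t)_+$, and one query gives both. Fix a mesh $h>0$. On $[ih,(i+1)h)$ define
\[
\bar\lambda(t)=h^{-1}\big(\Psi((i+2)h)-\Psi((i+1)h)\big)_+ .
\]
By convexity, $\Psi'(t)_+\le\bar\lambda(t)\le\Psi'(t+2h)_+$.

Bisection finds the first cell on which $\bar\lambda>0$. From there on, the integral of $\bar\lambda$ over whole cells telescopes. So the next point of a Poisson process of rate $\bar\lambda$ is found exactly by bisection over cells, with $O(\log(T/h))$ queries. Accept that point as a jump with probability $\Psi'(t)_+/\bar\lambda(t)$. This simulates the process exactly.

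During flights $\cE$ increases at most at the jump rate, and at a jump it increases by at most $R^2/2$. Hence $\E\sup_{t\le T}\cE_t\le CH+2\E N\le CG$ in each cycle. With probability at least $1-\eta$, the energy stays below $G/\eta^2$ during all $\ell^3$ cycles.

By \eqref{crude} and \eqref{energy}, we can choose $1/h$ moderate so that, from any state of energy at most $G/\eta^2$, the integral of $\Psi'_+$ over the next $2h$ time units is at most $1$. Until the energy exceeds that level, each flight then satisfies $\int\bar\lambda\le1+\int\Psi'_+$. The expected number of proposed points up to that time is at most $2\E N+1$ per cycle. Since $\log(T/h)\lesssim1$, the claim follows from Lemma \ref{jumps}.
\end{proof}

\section{Table of constants}
The parameters are fixed in the order listed.
\begin{center}
\begin{tabular}{lll}
\toprule
Parameter & Role & Size\\
\midrule
$\eta$ & error of a subroutine & $e^{-\ell^2}$\\
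$n$ & steps of the preconditioner & $\ell^2$\\
$k,\ r$ & number and size of blocks in the shift & $\ell^3,\ \ell^{10}$\\
$\sigma^2$ & scale of the regularization (Theorem \ref{main}) & $d\ell^{C_2}$\\
$H$ & energy scale & $d\ell^C$\\
$G$ & gravity and jump count & $d^{3/2}\ell^C$ or $\kappa d\ell^C$\\
$\Theta$ & steepness of the wall $\Psi$ & $e^{\ell^3}$\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
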